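\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[Statistics needed to bound the loss probability]
{The number of statistics needed to bound the loss probability in large $GI/M/1/n$ queueing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the interarrival distribution $G$ of a $GI/M/1/n$ queue with load less than one have a given mean and a given positive variance, and let it lie within Kolmogorov distance $\epsilon$ of a known distribution with the same two moments. These data confine the least positive root of $z=\widehat G(\mu-\mu z)$ to an interval. We find how far this interval can be shortened, in the worst case, by the exact expectations of $m$ further functions chosen in advance. The least possible length has exact order $m^{-5/2}q^m$, where $q$ is given by elliptic integrals in terms of the original interval. Hence $(\log n-\frac52\log\log n)/\log(1/q)+O(1)$ expectations are necessary and sufficient to determine the loss probability within a fixed factor. If the same data have to serve all loads in an interval $[\rho_0,1)$, $\rho_0>0$, the number is $(1+o(1))\pi^{-2}\log^2n$, even when arbitrary continuous statistics are allowed.
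\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

The input distribution of a queue is usually known only through a few numbers, and these determine the performance of the queue only up to some range. For loss systems with a large buffer the range can be very wide. Consider the $GI/M/1/n$ system with interarrival distribution $G$, service rate $\mu$ and load less than one. Its loss probability $P_G(n)$ decays like $\gamma_G^n$, where $\gamma_G$ is the least positive root of
\[
z=\widehat G(\mu-\mu z)
\]
and $\widehat G$ is the Laplace--Stieltjes transform of $G$. To know $P_G(n)$ within a constant factor, one must therefore know $\gamma_G$ within $O(1/n)$.

Let $\cG=\cG(\g_1,\g_2)$ be the class of distributions on $[0,\infty)$ with first two moments $\g_1$ and $\g_2$. We always assume $\g_2>\g_1^2$ and $\mu\g_1>1$. Rolski \cite{Rolski} proved that
\begin{equation}\label{rolski}
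\inf_{G\in\cG}\gamma_G=\ell,\qquad \max_{G\in\cG}\gamma_G=1-\frac{\g_1^2}{\g_2}(1-\ell),
\end{equation}
where $\ell$ is the least root of $z=\e^{-\mu\g_1(1-z)}$. The maximum is attained by the distribution with atoms at $0$ and $\g_2/\g_1$. Abramov \cite{A08} proposed to shorten this interval by side information in Kolmogorov's metric $\cK(G,F)=\sup_x|G(x)-F(x)|$. This leads to the class
\[
\cC=\{G\in\cG:\ \cK(G,F)\le\epsilon\},\qquad F\in\cG,\quad 0<\epsilon\le1,
\]
which is all of $\cG$ when $\epsilon=1$. He gave a bound linear in $\epsilon$ for the oscillation of the root and applied it to several large loss systems. Only the order of that bound concerns us here. We derive it again and do not use its constant.

Other kinds of side information have also been studied. Eckberg \cite{Eckberg} and Whitt \cite{Whitt} used Tchebycheff systems to bound transforms and $GI/M/1$ roots. Chen and Whitt \cite{CW20,CW22} narrowed the range of the decay rate in many-server queues by means of higher moments and values of transforms. Gupta and Osogami \cite{GO} studied bounds for mean delays in terms of many moments, and Gupta, Harchol-Balter, Dai and Zwart \cite{GHDZ} showed that two moments cannot give an accurate mean delay in $M/G/K$. Each of these papers fixes the type of information. Outside queueing theory, Megow, Stein and Verschae \cite{MSV} recently compared different summaries of a distribution for robust binary search.

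In the present paper we ask how far the bounds of \cite{Rolski} and \cite{A08} can be improved when the additional information is chosen in the best possible way. Call a real Borel function \emph{admissible} if it is integrable with respect to every $G\in\cC$, and put
\[
d_m=\inf_{f_1,\dots,f_m}\sup\Big\{|\gamma_{G_1}-\gamma_{G_2}|:\ G_1,G_2\in\cC,\ \int f_j\dd G_1=\int f_j\dd G_2\ \ (j\le m)\Big\}.
\]
The infimum is over admissible functions, which may depend on $F$, $\epsilon$ and $\mu$. Thus $d_m$ is the least worst-case gap between valid upper and lower bounds for the root that use $m$ further expectations. Let
\begin{equation}\label{defq}
k=\frac{1-\sup_{\cC}\gamma_G}{1-\inf_{\cC}\gamma_G},\qquad k'=\sqrt{1-k^2},\qquad q=\exp\Big(-\pi\frac{K(k)}{K(k')}\Big),
\end{equation}
where $K(k)$ is the complete elliptic integral of the first kind with modulus $k$. We prove three main results.

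\begin{enumerate}
\item For fixed $\cC$ and $\mu$, the quantity $d_m$ has exact order $m^{-5/2}q^m$ (Theorem \ref{thm1}). If $F$ has bounded support, as an empirical distribution does, the order is $\epsilon(m+1)^{-5/2}q^m$ uniformly in $m$ and $\epsilon$. Here $q$ is of order $\epsilon$, so for fixed $m$ the linear bound improves to order $\epsilon^{m+1}$ and no further.
\item For fixed $\cC$, $\mu$ and $R>1$, the least number of expectations that determine $P_G(n)$ within the factor $R$ is
\[
\frac{K(k')}{\pi K(k)}\Big(\log n-\frac52\log\log n\Big)+O(1)
\]
(Theorem \ref{thm2}). For $\cC=\cG$ we have $k=\g_1^2/\g_2$ by \eqref{rolski}, so the coefficient does not depend on the load.
\item If the same data must serve every $\mu\in(1/\g_1,\mu_0]$, with $\mu_0$ fixed, then the least number is $\pi^{-2}\log^2n+O(\log n\log\log n)$ (Theorem \ref{thm3}). This lower bound holds for all continuous statistics, linear or not.
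\end{enumerate}

All statements concern the worst case, and the values of the statistics are taken to be exact. The upper bounds are attained by values of $\widehat G$ at suitable points. In this sense the type of information used in \cite{Eckberg,CW20,CW22} is optimal. Power moments, in contrast, give no worst-case improvement of \eqref{rolski} (Proposition \ref{power}).

The constants $q$ and $\pi$ come from rational approximation. We use Zolotarev's extremal functions \cite{Akhiezer,BT,Wachspress}, and the nodes that Ganelius \cite{Ganelius} introduced after the work of Newman \cite{Newman}. The role of Blaschke products in the widths of classes of bounded analytic functions is known from Fisher and Micchelli \cite{FM}, and the Borsuk--Ulam theorem is a standard tool in that subject. Related work on completely monotone functions treats their approximation by exponential sums \cite{Koyama}, their metric entropy \cite{GLW} and their extrapolation \cite{BG}. We know of no earlier lower bound for the root or the loss probability that holds for every choice of $m$ expectations. Two steps go beyond the classical theory. One is the exact power $m^{-5/2}$, which reflects the constraint on the second moment. The other is the construction of two distributions in $\cC$ whose transforms differ at the very point where the root equation is solved.

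Section \ref{sec2} treats the root at a fixed load. Section \ref{sec3} treats the loss probability in the $GI/M/1/n$ system, and then the overloaded $M/GI/1$ system with a finite buffer and the root equation of the priority model in \cite{A08}. Section \ref{sec4} treats a range of loads.

\section{Properties of the root on the class $\cC$}\label{sec2}

We identify a distribution function with its measure, and a function $h$ with the measure $h(x)\dd x$. For a signed measure $\sigma$ on $[0,\infty)$ write
\[
\widehat\sigma(z)=\int\e^{-zx}\dd\sigma(x),\qquad \|\sigma\|=\int(1+x^2)\dd|\sigma|(x).
\]
In this section $c$ and $C$ are positive constants that depend only on $\g_1$, $\g_2$ and $\mu$. In particular, they do not depend on $F$, $\epsilon$ or $m$. The sign $\asymp$ denotes two-sided bounds with such constants.

It is convenient to work with $s_G=\mu(1-\gamma_G)$. This is the solution of $\phi_G(s)=1/\mu$, where
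\[
\phi_G(s)=\frac{1-\widehat G(s)}{s}=\int_0^\infty\e^{-sx}(1-G(x))\dd x .
\]
The function $\phi_G$ is affine in $G$, and $\phi_G(0)=\g_1$.

\begin{lem}\label{slope}
Let $1/\g_1<\mu\le\mu_0$. There is $c_0=c_0(\g_1,\g_2,\mu_0)>0$ such that
\begin{equation}\label{phi}
c_0\le-\phi_G'(s)\le\g_2/2\qquad(G\in\cG,\ 0\le s\le\mu_0).
\end{equation}
Consequently $2(\g_1-1/\mu)/\g_2\le s_G<\mu$, and for $G_1,G_2\in\cG$
\begin{equation}\label{trans}
c_0|s_{G_1}-s_{G_2}|\le|\phi_{G_1}(s_{G_1})-\phi_{G_2}(s_{G_1})|\le\frac{\g_2}{2}|s_{G_1}-s_{G_2}|.
\end{equation}
\end{lem}

\begin{proof}
We have $-\phi_G'(s)=\int_0^\infty x\e^{-sx}(1-G(x))\dd x\le\g_2/2$. By the Paley--Zygmund inequality, $1-G(x)\ge\g_1^2/(4\g_2)$ for $x\le\g_1/2$, which gives the lower bound. The rest follows from the mean value theorem, since $\phi_{G_1}(s_{G_1})=\phi_{G_2}(s_{G_2})=1/\mu$.
\end{proof}

Let $\cH$ be the space of real functions $h$ on $(0,\infty)$ with $\|h\|<\infty$ and $\int x^jh(x)\dd x=0$ for $j=0,1,2$. The next lemma turns small elements of $\cH$ into differences of distributions from $\cC$.

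\begin{lem}\label{embed}
There are $\eta=\eta(\g_1,\g_2)>0$ and a map $h\mapsto F_h$ from $\{h\in\cH:\|h\|\le\eta\}$ to $\cC$, continuous in $\|\cdot\|$, such that $F_h-F_{-h}=\epsilon h$.
\end{lem}

\begin{proof}
Put $\g_0=1$ and $u_j=\g_j-\int x^jh^+(x)\dd x$ for $j=0,1,2$. If $\eta$ is small, then $u_j>0$ and $u_1^2<u_0u_2$. So there is a unique multiple $\nu_h$ of a gamma density with moments $u_0,u_1,u_2$. By Scheff\'e's lemma it depends continuously on $h$. Since $h^+$ and $h^-$ have the same moments of orders $0,1,2$, we have $\nu_{-h}=\nu_h$. Now $h^++\nu_h\in\cG$, and we take $F_h=(1-\epsilon)F+\epsilon(h^++\nu_h)$.
\end{proof}

As $\epsilon|h|\le F_h+F_{-h}$, every admissible function is integrable against every $h\in\cH$.

Put $a=\inf_{\cC}s_G$ and $b=\sup_{\cC}s_G$, so that $k=a/b$. By Lemma \ref{slope}, $a\asymp b\asymp1$. Also
\begin{equation}\label{ba}
b-a\asymp\epsilon .
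\end{equation}
The upper bound follows from \eqref{trans} and $|\widehat G_1(s)-\widehat G_2(s)|\le\cK(G_1,G_2)\le2\epsilon$. For the lower bound, apply \eqref{trans} to $F_h$ and $F_{-h}$, where $\|h\|=\eta$ and $\widehat h(z)$ is a multiple of $z^3/(1+z)^4$. In particular, $0<k<1$ and $0<q<1$.

We need the following classical result of Zolotarev \cite{Akhiezer,Wachspress}. For $m\ge1$ let
\begin{equation}\label{nodes}
\lambda_j=b\,\mathrm{dn}\Big(\frac{2j-1}{2m}K(k'),k'\Big),\qquad B_m(z)=\prod_{j=1}^m\frac{\lambda_j-z}{\lambda_j+z}.
\end{equation}
The $\lambda_j$ are distinct points of $(a,b)$. The function $B_m$ attains its maximum modulus $L_m$ on $[a,b]$ with alternating signs at $m+1$ points, and
\begin{equation}\label{zol}
q^m\le L_m\le2q^m .
\end{equation}
For \eqref{zol} see \cite[(3.1) and Corollary 3.2]{BT}, where $L_m^2$ is denoted by $Z_m$ and $1/q$ by $\rho$. Note that $|B_m|=1$ on the imaginary axis. Since $L_1=(b-a)/(\sqrt a+\sqrt b)^2$, we obtain
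\begin{equation}\label{qeps}
q\asymp b-a\asymp\epsilon .
\end{equation}

If $\widehat\sigma$ vanishes at the points $\lambda_j$, the maximum principle bounds it by a multiple of $|B_m|$. The next lemma gains a further factor $m^{-5/2}$ from the oscillation of $B_m$ on the imaginary axis.

\begin{lem}\label{kernel}
Let $m\ge1$ and $s\in[a,b]$. There is a continuously differentiable function $V$ on $[0,\infty)$ with
\[
|V(x)|+|V'(x)|\le Cm^{-5/2}(1+x^2)
\]
such that $\widehat\sigma(s)=B_m(s)\int V\dd\sigma$ for every finite signed measure $\sigma$ satisfying $\widehat\sigma(\lambda_1)=\dots=\widehat\sigma(\lambda_m)=0$.
\end{lem}

\begin{proof}
The function $\widehat\sigma/B_m$ is analytic in the right half-plane, and it is bounded and continuous in the closed half-plane. We have $1/B_m(i\omega)=\e^{i\theta(\omega)}$, where $\theta(\omega)=2\sum_j\arctan(\omega/\lambda_j)$. Let $w(z)=z^3(1+z)^{-9}$. Cauchy's formula for $w\widehat\sigma/B_m$ and Fubini's theorem give the stated identity with
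\[
V(x)=\int_{-\infty}^\infty\e^{i\theta(\omega)-i\omega x}\psi(\omega)\dd\omega,\qquad \psi(\omega)=\frac{w(i\omega)}{2\pi w(s)(s-i\omega)} .
\]
The derivative $V'$ has the same form, with $-i\omega\psi$ in place of $\psi$.

Say that a smooth function has type $(\alpha,\beta)$ if, for each $j\ge0$, its $j$th derivative is $O(|\omega|^{\alpha-j})$ for $0<|\omega|\le1$ and $O(|\omega|^{-\beta-j})$ for $|\omega|\ge1$. The implied constants may depend only on $j,\g_1,\g_2,\mu$. Types add under multiplication, and differentiation changes $(\alpha,\beta)$ into $(\alpha-1,\beta+1)$. Both $\psi$ and $\omega\psi$ have type $(3,6)$. This is all that we use about $\psi$, so it suffices to estimate $V$.

Since $\lambda_j\asymp1$,
\[
\theta'(\omega)=\sum_j\frac{2\lambda_j}{\lambda_j^2+\omega^2}\asymp\frac{m}{1+\omega^2},\qquad
|\theta''(\omega)|=\sum_j\frac{4\lambda_j|\omega|}{(\lambda_j^2+\omega^2)^2}\asymp\frac{m|\omega|}{(1+|\omega|)^4}.
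\]
The function $\theta'/m$ has type $(0,2)$, and by the first relation its reciprocal $v=m/\theta'$ has type $(0,-2)$. We integrate by parts twice, using $\int\e^{i\theta}u=(i/m)\int\e^{i\theta}(vu)'$. The boundary terms vanish, and
\[
V(x)=-\frac1{m^2}\sum_{l=0}^2x^l\int_{-\infty}^\infty\e^{i\theta(\omega)-i\omega x}\psi_l(\omega)\dd\omega,
\]
where
\[
\psi_0=(v(v\psi)')',\qquad \psi_1=-i\big(v(v\psi)'+(v^2\psi)'\big),\qquad \psi_2=-v^2\psi .
\]
These functions have types $(1,4)$, $(2,3)$ and $(3,2)$. So each has type $(1,2)$.

Van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein} states that if $\Theta$ is real and $|\Theta''|\ge\Lambda$ on an interval $I$, then $|\int_I\e^{i\Theta}u|\le8\Lambda^{-1/2}(\sup_I|u|+\int_I|u'|)$. Apply it with $\Theta=\theta(\omega)-\omega x$ on the intervals $\pm[r,2r]$, where $r$ runs over the integer powers of $2$. Each of the three integrals is at most
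\[
C\sum_r(mr)^{-1/2}(1+r)^2\min\{r,r^{-2}\}\le Cm^{-1/2}
\]
in absolute value, uniformly in $x$. This proves the lemma.
\end{proof}

In the other direction, any $m$ functions miss some perturbation of this size. We have to record how close to the ends of $[a,b]$ the perturbation is visible, because a distribution whose root is nearly extremal leaves little room for perturbation inside $\cC$. Put
\[
\tau(z)=\frac{(z-a)(b-z)}{(b-a)^2}.
\]

\begin{lem}\label{hidden}
Let $m\ge0$ and let $f_1,\dots,f_m$ be admissible. There are $h\in\cH$ with $\|h\|=\eta$ and $s^*\in(a,b)$ such that $\int f_jh\dd x=0$ for all $j$ and
\[
\tau(s^*)\,|\widehat h(s^*)|\ge c\,(m+1)^{-5/2}q^m .
\]
\end{lem}

\begin{proof}
Let $M=m+2$, $B=B_M$ and $L=L_M$, and let $\lambda_1,\dots,\lambda_M$ be the zeros of $B$. Put $Q(z)=\prod_{j\le M}(z+\lambda_j)$. For a real polynomial $p$ of degree at most $m$, define $h_p$ by
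\[
\widehat h_p(z)=\Big(\frac{z}{z+b}\Big)^3\frac{p(z)}{Q(z)} .
\]
Then $h_p$ is a real exponential polynomial with $h_p(x)=O(\e^{-ax})$. It belongs to $\cH$, because $\widehat h_p$ has a triple zero at the origin. The polynomials form a space of dimension $m+1$, so we can choose $p\ne0$ with $\int f_jh_p\dd x=0$ for all $j$. Normalize $p$ so that the rational function $r=\tau p/Q$ has maximum modulus $1$ on $[a,b]$. The maximum is attained at some $s^*\in(a,b)$, and $\tau(s^*)|\widehat h_p(s^*)|\ge c$. It remains to show that
\begin{equation}\label{normh}
\|h_p\|\le CM^{5/2}q^{-m},
\end{equation}
for then $h=\eta h_p/\|h_p\|$ has the required properties.

We first bound $r$ on the imaginary axis by the Bernstein--Walsh argument. By alternation, $B/L$ takes each value in $(-1,1)$ at $M$ points of $[a,b]$. It has degree $M$, so it takes these values nowhere else. Being an open map, it also omits $\pm1$ outside $[a,b]$. Hence the relations
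\[
J+1/J=2B/L,\qquad |J|<1,
\]
define an analytic function $J$ on the complement of $[a,b]$ in the Riemann sphere, with zeros at the points $-\lambda_j$. The function $r$ is finite at infinity and has at most simple poles at these points. So $rJ$ is analytic in the same domain, and $|rJ|\le1$ by the maximum principle. On the imaginary axis this gives $|r|\le1/|J|\le2/L+1\le3/L$.

The function $r/B$ is analytic and bounded in the left half-plane. Therefore $|r|\le3|B|/L$ there. On the line $z=-\delta+i\omega$ with $\delta=a/(2M)$ we have
\[
|B(z)|\le\Big(\frac{2M+1}{2M-1}\Big)^M\le3,\qquad \Big|\frac z{z+b}\Big|\le1,\qquad |\tau(z)|\ge\frac{a^2+\omega^2}{(b-a)^2}.
\]
By \eqref{zol} and \eqref{qeps},
\[
|\widehat h_p(-\delta+i\omega)|\le\frac{9(b-a)^2q^{-m-2}}{a^2+\omega^2}\le\frac{Cq^{-m}}{a^2+\omega^2}.
\]
Plancherel's theorem gives $\int_0^\infty\e^{2\delta x}h_p^2\dd x\le Cq^{-2m}$. By the Cauchy--Schwarz inequality,
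\[
\|h_p\|\le Cq^{-m}\Big(\int_0^\infty(1+x^2)^2\e^{-2\delta x}\dd x\Big)^{1/2}\le Cq^{-m}M^{5/2},
\]
which is \eqref{normh}.
\end{proof}

We can now determine the order of $d_m$.

\begin{thm}\label{thm1}
Let $\g_2>\g_1^2$, $\mu\g_1>1$, $F\in\cG$ and $0<\epsilon\le1$. Let $T\le\infty$ be the right endpoint of the support of $F$, and let $q$ be given by \eqref{defq}. Then for every $m\ge0$
\[
c\,\epsilon\,\frac{q^m}{(m+1)^{5/2}}\le d_m\le C\min\{1,\epsilon(1+T)^3\}\,\frac{q^m}{(m+1)^{5/2}},
\]
where $c,C>0$ depend only on $\g_1$, $\g_2$ and $\mu$. The upper bound is achieved by the functions $f_j(x)=\e^{-\lambda_jx}$ with the nodes \eqref{nodes}.
\end{thm}

\begin{proof}
\emph{Lower bound.} Given admissible $f_1,\dots,f_m$, take $h$ and $s^*$ from Lemma \ref{hidden}. We mix $F_h$ with another distribution so as to move its root to $s^*$. If $s_{F_h}\le s^*$, choose $G_0\in\cC$ with $s_{G_0}\ge(s^*+b)/2$. Otherwise choose $G_0\in\cC$ with $s_{G_0}\le(a+s^*)/2$. Put
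\[
\alpha=\phi_{G_0}(s^*)-1/\mu,\qquad \beta=\phi_{F_h}(s^*)-1/\mu .
\]
Then $\alpha\beta\le0$. Since $\min\{s^*-a,b-s^*\}\ge\tau(s^*)(b-a)$, it follows from \eqref{phi} that
\[
|\alpha|\ge c_0\tau(s^*)(b-a)/2,\qquad |\alpha|+|\beta|\le\g_2(b-a)/2 .
\]
So $t=|\alpha|/(|\alpha|+|\beta|)$ satisfies $c\,\tau(s^*)\le t\le1$ and $(1-t)\alpha+t\beta=0$. The class $\cC$ is convex, so it contains
\[
G_1=(1-t)G_0+tF_h,\qquad G_2=(1-t)G_0+tF_{-h}.
\]
We have $s_{G_1}=s^*$ and $G_1-G_2=t\epsilon h$. Thus each $f_j$ has the same expectation under $G_1$ and $G_2$, while \eqref{trans} gives
\[
|\gamma_{G_1}-\gamma_{G_2}|\ge c\,t\epsilon\,|\widehat h(s^*)|\ge c\,\epsilon\,(m+1)^{-5/2}q^m .
\]

\emph{Upper bound.} For $m=0$ this follows from \eqref{ba}. Let $m\ge1$, and suppose that $G_1,G_2\in\cC$ have equal transforms at the nodes \eqref{nodes}. Put $\sigma=G_1-G_2$, so that $\|\sigma\|\le2(1+\g_2)$. Lemma \ref{kernel} and \eqref{zol} give
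\begin{equation}\label{upperphi}
\max_{s\in[a,b]}|\phi_{G_1}(s)-\phi_{G_2}(s)|\le Cm^{-5/2}q^m .
\end{equation}
Now let $T<\infty$. Every $G\in\cC$ satisfies $1-G(T)\le\epsilon$ and
\[
\int_{(T,\infty)}x^2\dd G=\int\min\{x,T\}^2\dd(F-G)+T^2(1-G(T))\le2\epsilon T^2 .
\]
Therefore
\[
\Big|\int V\dd\sigma\Big|\le\int_0^T|V'|\,|G_1-G_2|\dd x+\int_{(T,\infty)}|V(x)-V(T)|\dd|\sigma|\le C\epsilon(1+T)^3m^{-5/2}.
\]
So \eqref{upperphi} also holds with the extra factor $\epsilon(1+T)^3$. An application of \eqref{trans} completes the proof.
\end{proof}

\begin{rem}
For $\cC=\cG$ the ratio $q$ depends only on the coefficient of variation. When that coefficient is $1$, we have $k=1/2$ and $q=0.0857\ldots$. Asymptotically, each further expectation then shortens the interval by a factor of about $11.7$, at every fixed load. The optimal statistics have a queueing meaning: $\widehat G(\lambda_j)$ is the loss probability of an exponential server of rate $\lambda_j$ with no waiting room.
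\end{rem}

Higher powers of $x$ are not admissible, since their expectations may be infinite. They are of no use in the worst case even when they are finite. The proof uses the familiar device of sending a small mass to infinity; compare \cite{Whitt,GO}.

\begin{prop}\label{power}
For every integer $r\ge3$ there are finitely supported $G_1,G_2\in\cG$ with the same first $r$ moments whose roots are arbitrarily close to the two opposite ends of the interval \eqref{rolski}.
\end{prop}

\begin{proof}
Two-point distributions in $\cG$ attain the upper end. They also approach the lower end, because they converge weakly to the point mass at $\g_1$ as the larger atom tends to infinity. Take one of each kind, and mix each with a small multiple of a member of $\cG$ having finitely many, but at least $r$, atoms. By \eqref{trans}, the root is continuous in total variation on $\cG$.

Suppose that the moments of orders less than $j$ agree, where $3\le j\le r$, and that the $j$th moment of $G_1$, say, is smaller by $\Delta>0$. Let $\sigma_y$ be the signed measure representing the divided difference at $j$ atoms of $G_1$ and a large point $y$. It annihilates polynomials of degree less than $j$ and integrates $x^j$ to $1$. Its mass at $y$ is positive, and its total variation is $O(1/y)$. For large $y$ we may thus replace $G_1$ by $G_1+\Delta\sigma_y\in\cG$. This keeps all the atoms, equalizes the $j$th moments and changes the root as little as we wish. Do this for $j=3,\dots,r$.
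\end{proof}

\section{Information needed for large loss queueing systems}\label{sec3}

\subsection{The $GI/M/1/n$ queueing system}\label{sec31}
Let the system hold at most $n$ customers, including the one in service. Let $N$ be a random variable with generating function $A(z)=\widehat G(\mu-\mu z)$. The number of free places found by successive arrivals is a Markov chain with transitions
\begin{equation}\label{chain}
Y\mapsto\min\{(Y-1)^++N,\,n\},
\end{equation}
and $P_G(n)$ is the stationary probability of the state $0$. The balance equations give the known formula (see \cite{A02})
\begin{equation}\label{gf}
\sum_{n\ge1}W_nz^{n-1}=\frac1{A(z)-z},\qquad W_n=\frac1{P_G(n)}.
\end{equation}
The asymptotics of $P_G(n)$ in \cite{A02} are for a fixed $G$. We need estimates that are uniform in $G$ and $\mu$, and a standard martingale argument provides them.

\begin{lem}\label{loss}
Let $G\in\cG$, $\gamma=\gamma_G$ and $\kappa=-\mu s_G\phi_G'(s_G)$. For every $n\ge1$,
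\begin{gather}
\kappa\gamma^n\le P_G(n)\le\frac{\kappa\gamma^n}{1-\gamma^n},\label{l1}\\
\e^{-\mu\g_1}\le P_G(n)\sum_{j=1}^n\gamma^{-j}\le\frac{\mu^2\g_2}2,\label{l2}\\
0\le W_{n+1}-W_n\le\e^{\mu\g_1}\gamma^{-n}.\label{l3}
\end{gather}
\end{lem}

\begin{proof}
Let $(S_i)$ be a random walk with $S_0=0$ and steps distributed as $1-N$. Its drift is negative, so $\zeta=\min\{i\ge1:S_i\le0\}$ is finite. Let $E_n$ be the event that the walk visits $n$ before time $\zeta$. Put $W_j=0$ for $j\le0$. Comparing coefficients in \eqref{gf} gives $\E W_{1-N}=1$ and $\E W_{j+1-N}=W_j$ for $j\ge1$. Stop the walk at the first time $i\ge1$ with $S_i\notin(0,n)$. Optional stopping gives $W_n\mathrm P(E_n)=1$, that is, $\mathrm P(E_n)=P_G(n)$. In particular, $W_n$ is nondecreasing.

Since $A(\gamma)=\gamma$, the sequence $\gamma^{-S_i}$ is a martingale. Stopping it at the same time gives
\[
\kappa_n:=P_G(n)(\gamma^{-n}-1)=\E\big[1-\gamma^{-S_\zeta};E_n^c\big].
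\]
Hence $\kappa_n$ increases to a limit $\kappa_\infty$, and $\kappa_\infty-\kappa_n\le P_G(n)$. Thus $W_n\sim\gamma^{-n}/\kappa_\infty$, and letting $z\uparrow\gamma$ in \eqref{gf} shows that $\kappa_\infty=1-A'(\gamma)=\kappa$. This proves \eqref{l1}.

Next, $\kappa_1=\widehat G(\mu)(1-\gamma)/\gamma$, and $\widehat G(\mu)\ge\e^{-\mu\g_1}$ by Jensen's inequality. By \eqref{phi}, $\kappa\le\mu^2(1-\gamma)\g_2/2$. The middle term of \eqref{l2} equals $\kappa_n/(1-\gamma)$, so \eqref{l2} follows. Finally,
\[
W_{n+1}-W_n=\frac{\gamma^{-n-1}-1}{\kappa_{n+1}}-\frac{\gamma^{-n}-1}{\kappa_n}\le\frac{\gamma^{-n-1}(1-\gamma)}{\kappa_1},
\]
which gives \eqref{l3}.
\end{proof}

\begin{lem}\label{compare}
Let $1/\g_1<\mu\le\mu_0$ and $G_1,G_2\in\cG$.

\emph{(i)} There is $c_1=c_1(\g_1,\g_2,\mu_0)>0$ such that, if $\gamma_{G_1}\le\gamma_{G_2}$, then
\[
P_{G_2}(n)/P_{G_1}(n)\ge c_1\exp\big(n(\gamma_{G_2}-\gamma_{G_1})/2\big).
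\]

\emph{(ii)} For each $R>1$ there is $\delta=\delta(R,\g_1,\g_2,\mu_0)>0$ such that $P_{G_1}(n)\le RP_{G_2}(n)$ whenever $n\ge1/\delta$ and $|\phi_{G_1}-\phi_{G_2}|\le\delta/n$ on $(0,\mu_0]$.

\emph{(iii)} If $\mu$ and $\cC$ are fixed and $G_1,G_2\in\cC$, then \emph{(ii)} holds with $[a,b]$ in place of $(0,\mu_0]$. In this case $\delta$ may also depend on $\mu$ and $\cC$.
\end{lem}

\begin{proof}
Write $\gamma_i$, $s_i$ and $\phi_i$ for the quantities belonging to $G_i$. The terms with $j>n/2$ make up at least half of $\sum_{j\le n}\gamma_2^{-j}$. So, if $\gamma_1\le\gamma_2$,
\[
\sum_{j=1}^n\gamma_1^{-j}\ge\frac12\Big(\frac{\gamma_2}{\gamma_1}\Big)^{n/2}\sum_{j=1}^n\gamma_2^{-j}.
\]
Since $\log(\gamma_2/\gamma_1)\ge\gamma_2-\gamma_1$, part (i) follows from \eqref{l2}.

For (ii) and (iii), consider any sequence of data $(n,\mu,G_1,G_2)$ such that $n\to\infty$ and $\phi_1-\phi_2=o(1/n)$ uniformly on the interval in question. It suffices to show that $P_{G_1}(n)/P_{G_2}(n)\to1$ along a subsequence. By \eqref{trans}, both $s_1-s_2$ and $\gamma_1-\gamma_2$ are $o(1/n)$. As $\gamma_i\ge\widehat G_i(\mu)\ge\e^{-\mu_0\g_1}$, we get $(\gamma_1/\gamma_2)^n\to1$. We may assume that $ns_1$ either tends to infinity or is bounded. Only the first case occurs in (iii).

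Let $ns_1\to\infty$. Then $\gamma_i^n\to0$ and $s_1/s_2\to1$. By \eqref{l1} and \eqref{phi}, it is enough to prove that $\phi_1'(s_1)-\phi_2'(s_2)\to0$. Take an interval of length $1/n$ that contains $s_1$ and on which $\phi_1-\phi_2=o(1/n)$. By the mean value theorem, it contains a point $\xi$ with $\phi_1'(\xi)-\phi_2'(\xi)=o(1)$. Since $x\e^{-sx}\le1/s$, we have $0\le\phi_i''(s)\le\g_2/s$. Hence $\phi_i'(\xi)-\phi_i'(s_i)=O(1/(ns_1))\to0$, as required.

Let $ns_1$ be bounded. Then $\gamma_i^{-n}$ is bounded. Put
\[
y_i(t)=\frac{1}{nP_{G_i}(\lfloor nt\rfloor+1)},\qquad t\ge0 .
\]
By \eqref{l2}, $c't\le y_i(t)\le C'\e^{C't}$ with positive constants independent of $n$. By \eqref{l3} and the Arzel\`a--Ascoli theorem, applied to the linear interpolants, we may assume that $y_i$ converges locally uniformly to a continuous function $Y_i$. For fixed $u>C'$ and $z=\e^{-u/n}$, formula \eqref{gf} gives
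\[
\Big(\int_0^\infty\e^{-ut}y_i(t)\dd t\Big)^{-1}=un\big(1-\mu\phi_i(\mu-\mu z)\big).
\]
The right-hand sides for $i=1$ and $i=2$ differ by $o(1)$. By dominated convergence, $Y_1$ and $Y_2$ have the same Laplace transform for $u>C'$, so $Y_1=Y_2$. Therefore both numbers $1/(nP_{G_i}(n))$ tend to $Y_1(1)>0$.
\end{proof}

We say that some statistics \emph{determine $P_G(n)$ within the factor $R$} if $P_{G_1}(n)\le RP_{G_2}(n)$ for all $G_1,G_2\in\cC$ on which they agree. Let $m(n,R)$ be the least number of expectations of admissible functions that do so. The functions may depend on $n$ and $R$.

\begin{thm}\label{thm2}
Fix $\g_2>\g_1^2$, $\mu>1/\g_1$, $F\in\cG$, $0<\epsilon\le1$ and $R>1$. Then, as $n\to\infty$,
\[
m(n,R)=\frac{K(k')}{\pi K(k)}\Big(\log n-\frac52\log\log n\Big)+O(1),
\]
where $k$ is given by \eqref{defq}. If $\epsilon=1$, then $k=\g_1^2/\g_2$.
\end{thm}

\begin{proof}
Suppose that $m$ expectations determine $P_G(n)$ within the factor $R$. By Lemma \ref{compare}(i), $c_1\e^{nd_m/2}\le R$. By Theorem \ref{thm1}, $(m+1)^{-5/2}q^m\le C_1/n$ with $C_1$ independent of $m$ and $n$. Conversely, by \eqref{upperphi} and Lemma \ref{compare}(iii), there is $C_2>0$ such that, for large $n$, the inequality $(m+1)^{-5/2}q^m\le C_2/n$ implies $m(n,R)\le m$. For either constant, the least $m$ satisfying the inequality is $(\log n-\frac52\log\log n)/\log(1/q)+O(1)$.
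\end{proof}

\subsection{The overloaded $M/GI/1$ system with a finite buffer}\label{sec32}
Now let $G$ be the service time distribution. Customers arrive singly in a Poisson process of rate $\mu$, the system has $n+1$ places, and $\rho=\mu\g_1>1$. The loss probability $\Pi_G(n)$ tends to $1-1/\rho$ for every $G\in\cG$. So the quantity to be determined is its excess over this limit.

\begin{prop}
Under the assumptions of Theorem \ref{thm2}, the least number of expectations that determine $\Pi_G(n)-(1-1/\rho)$ within the factor $R$ satisfies the same asymptotic formula as $m(n,R)$.
\end{prop}

\begin{proof}
The number of customers left behind by successive departures is the chain \eqref{chain}. The mean time between departures is therefore $\g_1+P_G(n)/\mu$, and $\Pi_G(n)=1-1/(\rho+P_G(n))$. By \eqref{l2}, $P_G(n)\to0$ uniformly on $\cG$. So the excess equals $\rho^{-2}P_G(n)(1+o(1))$ uniformly. For large $n$ the required number lies between $m(n,R^2)$ and $m(n,\sqrt R)$.
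\end{proof}

\subsection{The root equation of the system with priorities}\label{sec33}
In the priority model of \cite{A08}, a renewal stream with interarrival distribution $G$ is thinned with retention probability $p$, and customers leave in groups of size $\nu$ at rate $\mu$. The root equation is
\begin{equation}\label{prio}
z=\frac{p\,\widehat G(\mu-\mu z^\nu)}{1-(1-p)\widehat G(\mu-\mu z^\nu)},
\end{equation}
and the stability condition is now $p<\nu\mu\g_1$. With $s=\mu-\mu z^\nu$, the equation takes the form
\begin{equation}\label{cramer}
\widehat G(s)\,\E\e^{sS}=1,
\end{equation}
where $\E\e^{sS}=1-p+p(1-s/\mu)^{-1/\nu}$. Here $S$ is the product of independent Bernoulli and gamma variables. For a general service time $S$, equation \eqref{cramer} defines the decay rate of the waiting time in the $GI/GI/1$ queue.

\begin{prop}
Let $S\ge0$ and $\E S<\g_1$. Suppose that, for some $0<s_\infty<\infty$, the function $\E\e^{sS}$ is finite for $s<s_\infty$ and tends to infinity as $s\uparrow s_\infty$. Let $s_G$ be the positive root of \eqref{cramer}. Then Theorem \ref{thm1} holds for $s_G$ in place of $\gamma_G$, with $k=\inf_{\cC}s_G/\sup_{\cC}s_G$ and with constants depending only on $\g_1$, $\g_2$ and the distribution of $S$.
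\end{prop}

\begin{proof}
Redefine $\phi_G(s)=(1-\widehat G(s)\E\e^{sS})/s$. This function is affine in $G$, equals $\g_1-\E S>0$ at $s=0$, and vanishes at $s_G$. Choose $\bar s\in(0,s_\infty)$ with $\e^{-\g_1\bar s}\E\e^{\bar sS}>1$. By Jensen's inequality, $\phi_G(\bar s)<0$ for all $G\in\cG$. Let $X$ have distribution $G$ and be independent of $S$, and put $Z=S-X$. Then
\[
-\phi_G'(s)=\int_0^1t\,\E\big[Z^2\e^{tsZ}\big]\dd t .
\]
For $0\le s\le\bar s$ this is at most $\E[(S^2+\g_2)\e^{\bar sS}]$. By Jensen's inequality it is at least $\frac12\E[((S-\g_1)^+)^2]$, which is positive because $S$ is unbounded. Hence $s_G\asymp1$, and \eqref{phi} and \eqref{trans} hold on $[0,\bar s]$ with new constants. Also $|\phi_{G_1}-\phi_{G_2}|\asymp|\widehat G_1-\widehat G_2|$ on $[a,b]$. The proof of Theorem \ref{thm1} used no other property of $\phi_G$. It applies with the level $1/\mu$ replaced by $0$.
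\end{proof}

The map $s\mapsto(1-s/\mu)^{1/\nu}$ is bi-Lipschitz on $[0,\bar s]$. So the same two-sided bounds hold for the root of \eqref{prio} in $(0,1)$.

\section{Statistics that serve a range of loads}\label{sec4}

At a single load one cannot allow arbitrary nonlinear statistics, since $P_G(n)$ is itself one number. The restriction to expectations can be dropped when the arrival stream is summarized first and the server is chosen afterwards.

Fix $\mu_0>1/\g_1$, and write $\gamma_G(\mu)$ to show the dependence of the root on the service rate. Put
\[
D_m=\inf_\Phi\sup\big\{|\gamma_{G_1}(\mu)-\gamma_{G_2}(\mu)|:\ G_1,G_2\in\cC,\ \Phi(G_1)=\Phi(G_2),\ 1/\g_1<\mu\le\mu_0\big\}.
\]
The infimum is over all maps $\Phi:\cC\to\mathbb R^m$ that are continuous in $\|\cdot\|$. These include all maps that are continuous for weak convergence or in Kolmogorov's metric. For example, the coordinates of $\Phi$ may be the roots of $m$ test queues, or expectations of functions that are $O(1+x^2)$. Let $m^*(n,R)$ be the least $m$ for which one such map determines $P_G(n)$ within the factor $R$ for every $\mu\in(1/\g_1,\mu_0]$.

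In this section $c$ and $C$ depend only on $\g_1$, $\g_2$ and $\mu_0$. Put $s_0=2(\g_1-1/\mu_0)/\g_2$.

\begin{lem}\label{cardinal}
Let $M\ge1$, $t_j=\pi\sqrt j$ and $\lambda_j=s_0\e^{t_j-t_M}$ for $1\le j\le M$. There are $h_1,\dots,h_M\in\cH$ such that $\widehat h_j(\lambda_j)=\lambda_j$, $\widehat h_j(\lambda_l)=0$ for $l\ne j$, and $\|h_j\|\le CM^3\e^{\pi\sqrt M}$.
\end{lem}

\begin{proof}
Let $U_j(z)=\prod_{l\ne j}(\lambda_l-z)/(\lambda_l+z)$ and $\chi(t)=\log\coth(|t|/2)$. The function $\chi$ decreases in $|t|$, decays exponentially, and has integral $\pi^2/2$ over the real line. In the sum below, compare the term with index $l$ with the integral over $[l,l+1]$ if $l<j$, and over $[l-1,l]$ if $l>j$. This gives
\[
-\log|U_j(\lambda_j)|=\sum_{l\ne j}\chi(t_l-t_j)\le\int_0^\infty\chi(\pi\sqrt y-t_j)\dd y=\frac2{\pi^2}\int_{-t_j}^\infty(t_j+u)\chi(u)\dd u .
\]
The right-hand side is at most $t_j+C$. Hence
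\begin{equation}\label{sep}
\lambda_j|U_j(\lambda_j)|\ge c\,\e^{-\pi\sqrt M}.
\end{equation}

Define exponential polynomials $u_j,h_j\in\cH$ by
\[
\widehat u_j(z)=\frac{16z^3}{(1+z)^4}U_j(\lambda_jz),\qquad h_j(x)=\frac{\lambda_j^2}{U_j(\lambda_j)}u_j(\lambda_jx).
\]
Then $\widehat h_j(z)=\lambda_j\widehat u_j(z/\lambda_j)/U_j(\lambda_j)$ takes the required values. Since $\lambda_j\le s_0$, it follows from \eqref{sep} that
\[
\|h_j\|\le\frac{C\|u_j\|}{\lambda_j|U_j(\lambda_j)|}\le C\e^{\pi\sqrt M}\|u_j\| .
\]

It remains to show that $\|u_j\|\le CM^3$. For any $\lambda>0$ the function $(\lambda-i\omega)/(\lambda+i\omega)$ has modulus $1$, and its $r$th derivative is at most $2\,r!\,|\omega|^{-r}$ in modulus. By Leibniz's rule, the $r$th derivative of $U_j(i\lambda_j\omega)$ is at most $CM^r|\omega|^{-r}$ for $r\le3$. Consequently
\[
|\widehat u_j(i\omega)|\le\frac C{1+|\omega|},\qquad \Big|\frac{\mathrm d^3}{\mathrm d\omega^3}\widehat u_j(i\omega)\Big|\le\frac{CM^3}{(1+|\omega|)^4}.
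\]
The Cauchy--Schwarz inequality and Plancherel's theorem now give
\[
\|u_j\|\le C\Big(\int_0^\infty(1+x^6)u_j^2\dd x\Big)^{1/2}\le CM^3 .\qedhere
\]
\end{proof}

For the upper bound we use a lemma of Ganelius \cite{Ganelius}. It states that for every $m\ge1$ there are positive numbers $\alpha_1,\dots,\alpha_m$ such that
\begin{equation}\label{gan}
\max_{0\le x\le1}x\prod_{j=1}^m\Big|\frac{x-\alpha_j}{x+\alpha_j}\Big|\le C_0\,\e^{-\pi\sqrt m},
\end{equation}
where $C_0$ is an absolute constant. After a small perturbation, the $\alpha_j$ may be assumed distinct.

\begin{thm}\label{thm3}
Let $\g_2>\g_1^2$, $\mu_0\g_1>1$, $F\in\cG$ and $0<\epsilon\le1$. For every $m\ge1$,
\begin{equation}\label{Dm}
c\,\epsilon\,m^{-4}\e^{-\pi\sqrt m}\le D_m\le C\e^{-\pi\sqrt m},
\end{equation}
where $c,C>0$ depend only on $\g_1$, $\g_2$ and $\mu_0$. If these parameters, $F$, $\epsilon$ and $R>1$ are fixed, then, as $n\to\infty$,
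\begin{equation}\label{mstar}
m^*(n,R)=\frac{\log^2n}{\pi^2}+O(\log n\log\log n).
\end{equation}
Both upper bounds are achieved by values of the transform $\widehat G$.
\end{thm}

\begin{proof}
\emph{Lower bound in \eqref{Dm}.} Apply Lemma \ref{cardinal} with $M=m+1$. For $\xi\in\mathbb R^{M}$ with $\max_j|\xi_j|=1$, put
\[
h_\xi=\vartheta\sum_{j=1}^M\xi_jh_j,\qquad \vartheta=cM^{-4}\e^{-\pi\sqrt M},
\]
where $c$ is so small that $\|h_\xi\|\le\eta$ for all such $\xi$. Let $\Phi:\cC\to\mathbb R^m$ be continuous. By Lemma \ref{embed}, $\xi\mapsto\Phi(F_{h_\xi})$ is a continuous map from the boundary of a cube in $\mathbb R^{m+1}$ to $\mathbb R^m$. By the Borsuk--Ulam theorem, there is $\xi$ such that $\Phi$ takes the same value at $G_1=F_{h_\xi}$ and $G_2=F_{-h_\xi}$.

Choose $j$ with $|\xi_j|=1$, and put $\mu=1/\phi_{G_1}(\lambda_j)$. By \eqref{phi},
\[
\g_1>\phi_{G_1}(\lambda_j)\ge\g_1-\g_2s_0/2=1/\mu_0 .
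\]
So $\mu\in(1/\g_1,\mu_0]$, and $s_{G_1}=\lambda_j$ at this service rate. Moreover,
\[
|\phi_{G_1}(\lambda_j)-\phi_{G_2}(\lambda_j)|=\epsilon|\widehat h_\xi(\lambda_j)|/\lambda_j=\epsilon\vartheta .
\]
By \eqref{trans}, $|\gamma_{G_1}(\mu)-\gamma_{G_2}(\mu)|\ge c\,\epsilon\vartheta$, which proves the lower bound.

\emph{Upper bound in \eqref{Dm}.} Take $\Phi(G)=(\widehat G(\mu_0\alpha_j))_{j\le m}$. Let $\Phi(G_1)=\Phi(G_2)$ and $\sigma=G_1-G_2$. For $\operatorname{Re}z>0$,
\[
|\widehat\sigma(z)|=\Big|\int(\e^{-zx}-1+zx)\dd\sigma(x)\Big|\le\g_2|z|^2 .
\]
Thus $\widehat\sigma(z)/z^2$ is analytic and bounded by $\g_2$ in the right half-plane, and it vanishes at the points $\mu_0\alpha_j$. By the Schwarz lemma and \eqref{gan},
\begin{equation}\label{allphi}
|\phi_{G_1}(s)-\phi_{G_2}(s)|\le\g_2\,s\prod_{j=1}^m\Big|\frac{s-\mu_0\alpha_j}{s+\mu_0\alpha_j}\Big|\le C\e^{-\pi\sqrt m}\qquad(0<s\le\mu_0).
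\end{equation}
Now apply \eqref{trans}.

\emph{Proof of \eqref{mstar}.} By \eqref{allphi} and Lemma \ref{compare}(ii), $\pi\sqrt{m^*(n,R)}\le\log n+O(1)$. By Lemma \ref{compare}(i), $D_m=O(1/n)$ for $m=m^*(n,R)$. Since $D_0\ge D_1>0$, this $m$ is positive for large $n$. The lower bound in \eqref{Dm} then gives
\[
\pi\sqrt{m}\ge\log n-4\log m-O(1)\ge\log n-8\log\log n-O(1).
\]
Squaring the two estimates proves \eqref{mstar}.
\end{proof}

\begin{rem}
The bounds in \eqref{Dm} differ by a power of $m$, and we have not determined the exact power. This gap affects only the error term in \eqref{mstar}.
\end{rem}

\end{document}
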